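# A Closed-Form Proof That Exact-Line-Search BFGS Attains Q-Order One

Claude

*Autonomous unpublished manuscript*

## Abstract

BFGS with exact line searches converges superlinearly on smooth strongly convex functions, yet its Q-order can be as low as one. The existing proofs that this value is attained obtain the trajectory either from implicit-function and fixed-point theorems, or from an adaptive induction followed by convex conjugation. We give a short proof in which the trajectory is written down explicitly. A formula in the complex plane turns a free real sequence into points and gradients that satisfy the BFGS identities exactly, with error ratios prescribed up to a factor of two. It then suffices to take the ratios $\delta^{1!},\delta^{2!},\delta^{3!},\ldots$ and exchange neighbouring pairs. The proof covers every dimension $n\ge2$, starts from the identity matrix, and gives a $C^\infty$ objective whose Hessian is uniformly close to the identity.

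## 1 Introduction

Superlinear convergence says that the ratio of consecutive errors tends to zero, but it gives no rate for that ratio. Powell (1971) proved superlinear convergence of the DFP method with exact line searches, and the equivalence theorem of Dixon (1972) carries this over to BFGS. Powell (1984) asked for the least Q-order of these methods on infinitely differentiable, uniformly convex functions. Yuan (1984) constructed $C^2$ examples of order $1+1/N$ for arbitrarily large $N$. Liu, Li and Wen (2026) showed that a single run on a $C^\infty$ strongly convex function has order exactly one. Miao et al. (2026, Theorem 1) proved attainment by another construction. Related prescribed trajectories give counterexamples to the convergence of DFP under Wolfe conditions (Liu, Wang et al., 2026) and to a three-step estimate for BFGS (Xu and Hu, 2026).

In both attainment proofs, the main work is to produce an infinite sequence of points and gradients. The sequence must satisfy two exact orthogonality relations, be compatible with infinite differentiability at its limit, and violate every power estimate of order greater than one. We solve the orthogonality relations in closed form, after which the other two requirements reduce to inequalities between factorials. Table 1 compares the arguments, and Section 4 identifies the ideas taken from earlier work.

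**Table 1.** Ingredients of the three attainment proofs.

| Proof | Implicit-function and fixed-point theorems | Adaptive choice of scales | Convex conjugation | Closed-form orbit |
|---|:-:|:-:|:-:|:-:|
| Liu, Li and Wen (2026) | — | ✓ | ✓ | — |
| Miao et al. (2026) | ✓ | ✓ | — | — |
| This paper | — | — | — | ✓ |

The paper contributes the following.

**(i) An explicit orbit.** Formula (3) satisfies the BFGS identities for every real sequence $(t_k)$ with $t_k+t_{k+1}\ne0$. For small $t_k$, its $k$-th error ratio is within a factor of two of $|t_k+t_{k+1}|$.

**(ii) An explicit choice of parameters.** Since $t_k+t_{k+1}$ is linear in the parameters, one sequence of tail sums prescribes all the ratios at once. The resulting proof also yields the identity initialization and the localization of Liu, Li and Wen (2026, Theorem 1.1).

## 2 Problem Formulation and Preliminaries

**The iteration.** Let $n\ge2$, $F\in C^\infty(\mathbb R^n)$ and $x_0\in\mathbb R^n$, and let $B_0$ be symmetric positive definite. Put $g_k=\nabla F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. BFGS with exact global line searches is

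$$
d_k=-B_k^{-1}g_k,\qquad \alpha_k\in\operatorname*{arg\,min}_{\alpha\in\mathbb R}F(x_k+\alpha d_k),\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{1}
$$

$$
B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{y_ky_k^\top}{s_k^\top y_k}. \tag{2}
$$

If $B_k\succ0$ and $s_k^\top y_k>0$, then $B_{k+1}s_k=y_k$ and $B_{k+1}\succ0$. The first of these standard facts follows by substitution. For the second, Cauchy–Schwarz shows that the first two terms of (2) define a nonnegative quadratic form that vanishes only on $\mathbb Rs_k$, and the last term is positive on $s_k$.

**Admissible runs and their order.** An infinite run is *admissible* if:

- all its steps are defined, with $s_k\ne0$, $s_k^\top y_k>0$ and $B_k\succ0$;
- it converges to a stationary point $x^\star$ near which $\nabla^2F\succeq\mu I$ for some $\mu>0$.

With $e_k=\|x_k-x^\star\|$, its *Q-order* is

$$
q=\sup\{p>0:\ e_{k+1}=O(e_k^p)\text{ as }k\to\infty\}.
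$$

Terminating runs are assigned $q=+\infty$. Let $\rho_n$ be the infimum of $q$ over admissible runs in dimension $n$.

**Theorem 1 (least order and attainment).** *For every $n\ge2$, $\rho_n=1$, and the infimum is attained. More precisely, for every $\eta\in(0,1)$ there are $F\in C^\infty(\mathbb R^n)$ and $x_0$ with $\|x_0\|<\eta$ such that:*

*(a) $\sup_x\|\nabla^2F(x)-I\|<\eta$, so $F$ is globally strongly convex. Also $\nabla F(0)=0$, $\nabla^2F(0)=I$, and $F(x)=\frac12\|x\|^2$ for $\|x\|\ge\eta$.*

*(b) The run (1)–(2) from $x_0$ with $B_0=I$ is infinite and admissible. It converges to $x^\star=0$ with $e_{k+1}/e_k\to0$, and its Q-order is one.*

## 3 Proof of the Least-Order Theorem

### 3.1 The lower bound

Near the limit of an infinite admissible run, $\mu I\preceq\nabla^2F\preceq LI$ for some $L$. Exact line searches do not increase $F$, so for large $k$

$$
\tfrac\mu2e_{k+1}^2\le F(x_{k+1})-F(x^\star)\le F(x_k)-F(x^\star)\le\tfrac L2e_k^2 .
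$$

Thus $e_{k+1}=O(e_k)$ and $\rho_n\ge1$. It remains to construct the example.

### 3.2 A planar orbit in closed form

**Exact identities.** Identify the plane $V=\mathbb R^2\times\{0\}\subseteq\mathbb R^n$ with $\mathbb C$. A vector $u\in V$ is orthogonal to a nonzero $v\in V$ exactly when $\operatorname{Re}(u/v)=0$.

Let $0<\delta\le1/32$. Given real numbers $t_0,t_1,\ldots$ with $\sigma_k:=t_k+t_{k+1}\ne0$, define nonzero vectors

$$
\boxed{\;g_0=\delta,\qquad g_{k+1}=\frac{i\sigma_k}{1+it_k}\,g_k,\qquad x_k=(1+it_{k+1})\,g_k.\;} \tag{3}
$$

Write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $e_k=|x_k|$. The $g_k$ will become gradients in Section 3.3. We claim that

$$
s_k\perp g_{k+1},\qquad g_{k+2}\in\mathbb R\,y_k\qquad(k\ge0). \tag{4}
$$

The first relation holds because the quotients

$$
\frac{x_{k+1}}{g_{k+1}}=1+it_{k+2},\qquad
\frac{x_k}{g_{k+1}}=\frac{(1+it_k)(1+it_{k+1})}{i\sigma_k}=1+\frac{1-t_kt_{k+1}}{i\sigma_k}
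$$

have the same real part. The second holds because

$$
\frac{y_k}{g_{k+1}}=1-\frac{1+it_k}{i\sigma_k}=\frac{t_{k+1}+i}{\sigma_k},\qquad
\frac{g_{k+2}}{g_{k+1}}=\frac{\sigma_{k+1}\,(t_{k+1}+i)}{1+t_{k+1}^2}.
$$

**Choice of parameters.** Let $N_h=h!$ for $h\ge1$. We use only that these are positive integers with $N_h\ge hN_{h-1}$ for $h\ge2$. In particular, they increase strictly and $N_1+\cdots+N_h\le2N_h$. Exchange neighbouring terms and take tail sums:

$$
\boxed{\;(m_1,m_2,m_3,m_4,\ldots)=(N_2,N_1,N_4,N_3,\ldots),\qquad t_0=0,\qquad t_k=(-1)^k\sum_{h\ge k}\delta^{m_h}\quad(k\ge1).\;} \tag{5}
$$

Then $\sigma_0=t_1\ne0$ and

$$
|\sigma_{2j-1}|=\delta^{N_{2j}},\qquad|\sigma_{2j}|=\delta^{N_{2j-1}}\qquad(j\ge1). \tag{6}
$$

Comparison with a geometric series gives

$$
|t_{2j+2}|\le|t_{2j+1}|\le2\delta^{N_{2j+1}}\quad(j\ge0),\qquad\text{hence}\qquad\sum_k|t_k|\le8\delta\le\tfrac14. \tag{7}
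$$

**Size of the iterates.** By (3),

$$
\frac{e_{k+1}}{e_k}=|\sigma_k|\,\frac{|1+it_{k+2}|}{|1+it_k|\,|1+it_{k+1}|}.
$$

Every $|1+it_h|$ lies in $[1,\sqrt2]$, and $|\sigma_k|\le1/4$ by (7). Therefore $e_0\le2\delta$ and

$$
\sigma_k^2\le\tfrac12|\sigma_k|\le\frac{e_{k+1}}{e_k}\le2|\sigma_k|\le\tfrac12. \tag{8}
$$

So $s_k\ne0$, $x_k\to0$ and $e_{k+1}/e_k\to0$.

For $j\ge1$ and $k\in\{2j,2j+1\}$, (6) and (8) give

$$
e_k\ge e_{2j+1}\ge e_1\delta^{2(N_1+\cdots+N_{2j})}\ge e_1\delta^{4N_{2j}},
$$

while (7) gives $|t_{k+1}|\le2\delta^{(2j+1)N_{2j}}$. For a fixed integer $\ell\ge0$, it follows that $|t_{k+1}|e_k^{-\ell}\le2e_1^{-\ell}\delta^{N_{2j}}$ once $j\ge2\ell$. Hence

$$
\sum_k|t_{k+1}|\,e_k^{-\ell}<\infty\qquad\text{for every integer }\ell\ge0. \tag{9}
$$

### 3.3 The objective and its BFGS run

**Smooth interpolation.** Fix a smooth map $\Phi:\mathbb R^n\to\mathbb R^n$ with $\Phi(u)=u$ near $0$ and compact support in $\{\|u\|<1/2\}$. Put $C_\ell=\sup\|D^\ell\Phi\|$, and take $\delta$ small enough that $8(1+C_2)\delta<\eta$. Define

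$$
F(x)=\tfrac12\|x\|^2+\sum_{k\ge0}\psi_k(x),\qquad
\psi_k(x)=e_k\,(g_k-x_k)^\top\Phi\!\Big(\frac{x-x_k}{e_k}\Big).
$$

By (3), $\|g_k-x_k\|=|t_{k+1}|\,|g_k|\le|t_{k+1}|e_k$, so

$$
\sup\|D^\ell\psi_k\|\le C_\ell\,|t_{k+1}|\,e_k^{2-\ell}.
$$

By (9) and $e_k\le1$, the series and all its termwise derivatives converge uniformly. Thus $F\in C^\infty(\mathbb R^n)$. The case $\ell=2$ and (7) give $\sup\|\nabla^2F-I\|\le8C_2\delta<\eta$.

Near $x_k$ we have $\psi_k(x)=(g_k-x_k)^\top(x-x_k)$. By (8), the origin and every $x_h$ with $h\ne k$ lie at distance at least $e_k/2$ from $x_k$, so $\psi_k$ vanishes near those points. Termwise differentiation now yields

$$
\nabla F(x_k)=g_k,\qquad\nabla F(0)=0,\qquad\nabla^2F(0)=I.
$$

The point $x_0$ and all the supports lie within distance $\frac32e_0\le3\delta<\eta$ of the origin. This proves (a).

**Identification of the run.** We show by induction that the run from $(x_0,I)$ reaches $x_k$ at step $k$, with

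$$
B_k\succ0,\qquad B_kV=V,\qquad d_k\perp g_{k+1}.
$$

This holds for $k=0$, because $d_0=-g_0$ and $g_1=it_1g_0$.

Assume it for $k$. The nonzero vectors $d_k$ and $s_k$ lie in the plane $V$, and both are orthogonal to $g_{k+1}\in V\setminus\{0\}$. They are therefore parallel. Thus $x_{k+1}$ lies on the search line and is a stationary point of $F$ along it. By strong convexity it is the unique global minimizer on that line, so it is the next iterate.

Strong convexity also gives $s_k^\top y_k>0$. Hence $B_{k+1}\succ0$ and $B_{k+1}s_k=y_k$. Both corrections in (2) have range in $V$, so $B_{k+1}V=V$. Finally,

$$
y_k^\top d_{k+1}=s_k^\top B_{k+1}d_{k+1}=-s_k^\top g_{k+1}=0,
$$

and the second relation in (4) gives $d_{k+1}\perp g_{k+2}$. This completes the induction. The run is therefore infinite and admissible.

### 3.4 The order of the run

Since $e_{2j-1}\le1/2$, (6) and (8) give

$$
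e_{2j}\le\delta^{N_{2j}},\qquad\frac{e_{2j+1}}{e_{2j}}\ge\tfrac12\delta^{N_{2j-1}}\qquad(j\ge1). \tag{10}
$$

For every $p>1$, the inequality $N_{2j}\ge2jN_{2j-1}$ then shows that

$$
\frac{e_{2j+1}}{e_{2j}^{\,p}}\ge\tfrac12\,\delta^{\,N_{2j-1}-(p-1)N_{2j}}\longrightarrow\infty .
$$

Hence $q\le1$. Together with Section 3.1, this gives $q=\rho_n=1$ and proves Theorem 1. ∎

**Remark (bounds weaker than a power).** Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(e)\to0$ as $e\to0$. The proof allows any positive integers with $N_h\ge hN_{h-1}$, and $\delta$ does not depend on them. Choose each $N_{2j}$ so large that $\omega\le\delta^{N_{2j-1}}/(2j)$ on $(0,\delta^{N_{2j}}]$. Then (10) gives $e_{2j+1}\ge j\,\omega(e_{2j})\,e_{2j}$. So the run in Theorem 1 can also be chosen to violate $e_{k+1}=O(\omega(e_k)e_k)$, however slowly $\omega$ tends to zero.

## 4 Comparison with Prior Proofs

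**The fixed-point construction.** Miao et al. (2026) prescribe gradients through polynomials of increasing degree and solve four transition equations by the implicit function theorem. Brouwer's theorem gives finite orbits, and a diagonal limit gives an infinite one. The initial matrix is fitted to that orbit, and higher dimensions are reached by a block extension. Here (3) and (5) replace the whole existence argument, and $B_0=I$ works directly in $\mathbb R^n$.

**The alternating construction.** The closest earlier proof is that of Liu, Li and Wen (2026). Displacing $x_k$ from $g_k$ in the orthogonal direction, and arranging a near cancellation at every second step, both appear there. Indeed, (3) solves their recurrence (5)–(6), with their signed displacement $\delta_k$ equal to $t_{k+1}\|g_k\|$.

They control that recurrence through projection identities, a product bound that keeps successive gradients transverse, and a two-step induction with an invariant and several simultaneous smallness conditions (their Section 3). They then interpolate in gradient space, pass to the convex conjugate and rescale.

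The new steps here are the closed form (3) and the tail sums (5), which solve $t_k+t_{k+1}=\pm\delta^{m_k}$ for all $k\ge1$ at once. They remove the adaptive induction and the transversality estimate. Interpolating at the iterates removes the conjugation.

**Shared steps.** The remaining steps are known and were reproved above for completeness.

- The lower bound of Section 3.1 is the one used in both earlier proofs.
- Recovering a BFGS run from (4) is the criterion of Liu, Li and Wen (2026, Lemma 2.3), which they adapt from Lewis and Zhang (2015).
- Cut-off linear corrections centred at the iterates are used by Liu, Wang et al. (2026), Miao et al. (2026) and Xu and Hu (2026). We check their smoothness by uniform convergence, so the origin needs no separate treatment.

## 5 Conclusion

One recursion in the complex plane gives exact BFGS data whose error ratios can be prescribed up to a factor of two. Factorial exponents make these data compatible with a $C^\infty$ strongly convex objective. Exchanging neighbouring exponents places a very strong contraction just before a much weaker one, and this forces Q-order one in every dimension $n\ge2$.

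## AI Use Statement

This paper was written by an AI language model. No step of the proof relies on machine computation.
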